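# Constrained Online Two-stage Stochastic Optimization: The Price of a Random Recourse Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online two-stage stochastic optimization with long-term constraints, a random recourse matrix determines which second-stage actions a first-stage decision can support. Existing regret bounds leave this matrix out of the prediction error, and they grow without limit as its positive entries approach zero. We determine what the matrix costs over $T$ periods, with $d$ first-stage variables and $m$ long-term constraints.

Mispredicting it is expensive. A total Wasserstein error $V_T$ forces regret of order $\sqrt{TV_T}$, and we match this rate without knowing $V_T$. More finely, if safety stock and outliers of total cost $S_T$ account for the errors, the optimal worst-case dependence is $S_T+\sqrt{dS_T}$. Ill-conditioning, in contrast, is free. Without predictions, we obtain regret $O(\sqrt{(d+\log m)T})$ for arbitrary matrices, which is optimal in $d$ and $T$.

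Both algorithms rest on a new result in online convex optimization. Arbitrary convex losses with values in $[0,1]$ admit regret $24\sqrt{dT}$, with no Lipschitz assumption and no logarithmic factor.

## 1. Introduction

A two-stage stochastic program divides a decision into a commitment and a response. A capacity vector $c$ is fixed, a random parameter $\theta$ is observed, and an action $x$ is then chosen subject to $B_\theta x\le c$. The matrix $B_\theta$ is called the *recourse matrix* (Birge and Louveaux 2011).

Jiang (2023) and Hu et al. (2024) introduced an online version, in which $T$ such programs are linked by $m$ long-term constraints. Hu et al. give two regret bounds. With predictions of the distributions, the bound is $\tilde O(\sqrt{T\log m})+O(W_T)$, where $W_T$ is a total Wasserstein error. Without predictions, and with i.i.d. parameters subject to corruption, it is $\tilde O((G+F)\sqrt T+\sqrt{T\log m})$ plus a term linear in the number of corruptions. Here $F$ is a diameter and $G$ is a gradient bound.

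Both bounds treat the recourse matrix differently from the other data. It does not enter $W_T$, which compares only cost and consumption functions. It does enter $G$, which depends on the smallest positive entry of any $B_\theta$. We ask how much regret is really caused by mispredicting this matrix, and how much by its conditioning.

An assembly plant illustrates the issue. The plant buys components $c$ and then builds the products that are ordered, with $B_\theta$ as the bill of materials. A component may be needed rarely and in tiny amounts, yet its absence stops the line. Overlooking it is a small error in $B_\theta$ and a large error in profit. It also makes the marginal value of inventory enormous near zero, which destabilizes gradient methods.

### 1.1. Main Results

We treat the per-period budgets as constants in this overview.

Our first result concerns predictions. Let $V_T$ be the total Wasserstein error in the recourse matrix, and let $1/\kappa$ be the largest level at which all components can be stocked at once. For every first-stage set, any policy can be forced to incur regret $\Omega(\min\{T,\sqrt{\kappa TV_T}\})$, even when $W_T=0$ (Theorem 1). Our *Safety Stock Learning* algorithm attains
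$$O\big(W_T+\sqrt{\kappa TV_T}+\sqrt{T\log(m+1)}\big)$$
without knowing either error (Theorem 3).

The same algorithm can learn which components need protection. Let $S_T$ be the cost of the best fixed safety stock plus the expected number of periods it fails to cover. The middle term can then be replaced by $S_T+\sqrt{dS_T}$, and both parts of this expression are necessary.

We then remove the predictions. Our second algorithm never violates a constraint, and its regret is $O(\sqrt{(d+\log m)T})$ plus a term at most linear in the number of corruptions (Theorem 5). It needs no assumption on the matrices and no gradient bound. The term $\sqrt{dT}$ is necessary for every down-closed first-stage set (Theorem 4).

The main technical contribution is Theorem 2, on online convex optimization with losses that are merely bounded. It improves the classical regret bound $O(\sqrt{dT\log T})$ to the optimal $O(\sqrt{dT})$. It also handles hints: against every decision rule that puts weight $1-\varepsilon$ on the current hint and weight $\varepsilon$ on a fixed point, the regret is $O(\sqrt{(1+d\varepsilon)T})$.

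### 1.2. Related Work

**Algorithms with predictions.** Jiang et al. (2020) introduced Wasserstein prediction errors and prediction-based consumption targets for single-stage allocation. Jiang (2023) and Hu et al. (2024) carried them to two stages, and we keep their primal-dual architecture. Our stopping argument is the standard one used there and in Castiglioni et al. (2022) and Balseiro et al. (2023). Later work on spending plans and samples (Stradi et al. 2025, Feng et al. 2026) concerns single-stage models, which have no recourse matrix. Cui and Dinitz (2026) protect a distributional prediction with a square-root buffer in ski rental.

**Random recourse.** The irregular behavior of programs with random recourse has been known since Walkup and Wets (1967). Quantitative stability results are offline and impose regularity on the second stage, typically through its dual feasible sets (Römisch and Wets 2007, Peyrousset and Tran 2026). Our measure $S_T$ is a variant of the Lévy–Prokhorov distance, which Erdoğan and Iyengar (2006) and Bennouna and Van Parys (2022) use in static robust optimization. Inequality (3) below is the familiar comparison of that distance with the Wasserstein distance (Gibbs and Su 2002).

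**Online learning without Lipschitz continuity.** For arbitrary bounded convex losses, the best bound we know is $O(\sqrt{dT\log T})$, from continuous exponential weights (Cover 1991, Bubeck 2011). Our proof uses self-concordant regularization (Abernethy et al. 2008), shrinkage of the domain (Flaxman et al. 2005), and aggregation over comparator scales (Foster et al. 2017). Orseau et al. (2017) charge large gradients to the regret itself, obtaining $O(\sqrt{dT\log d})$ for logarithmic loss on the simplex. We use that idea too. The new ingredient is a weighted sum of barriers for enlarged copies of the domain, which works on any convex set and leaves no logarithm.

## 2. Problem Formulation

In each period $t=1,\dots,T$, three events occur in order.

1. The policy chooses $c_t\in\mathcal C\subset\mathbb R^d_+$ and pays $p(c_t)$.
2. A type $\theta_t$ is drawn independently from an unknown distribution $P_t$. It reveals $f_{\theta_t}$, $g_{\theta_t}$ and $B_{\theta_t}$.
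3. The policy chooses $x_t\in\mathcal K(\theta_t,c_t)$, where $\mathcal K(\theta,c)=\{x\in\mathcal K:B_\theta x\le c\}$. It pays $f_{\theta_t}(x_t)$ and consumes $g_t=g_{\theta_t}(c_t,x_t)\in\mathbb R^m$.

For budgets $\beta\in(0,1)^m$, write
$$\mathsf{Cost}=\sum_{t=1}^T\big(p(c_t)+f_{\theta_t}(x_t)\big),\qquad \mathsf{Viol}=\max_{i}\Big(\sum_{t=1}^T g_{t,i}-T\beta_i\Big)^+.$$
A policy is *feasible* if $\mathsf{Viol}=0$ almost surely. As in Hu et al. (2024), the benchmark is the best feasible policy that knows the distributions but not the future realizations. $\mathsf{Regret}$ is the expected cost of a policy minus that of the benchmark.

**Assumption 1.**

- (a) The sets $\mathcal C$ and $\mathcal K$ are compact and convex and contain $0$. Some point of $\mathcal C$ has all coordinates positive.
- (b) The functions $p$, $f_\theta$ and $g_{i,\theta}$ are continuous and jointly convex, and they vanish at the origin.
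- (c) We have $|p|\le1$, $|f_\theta|\le 1$ and $g_\theta\in[0,1]^m$.

All data are measurable in $\theta$. Nothing is assumed about the signs or sizes of the entries of $B_\theta$. We define $\kappa$ and a point $c^\circ\in\mathcal C$ by
$$1/\kappa=\max_{c\in\mathcal C}\min_j c_j=\min_j c^\circ_j .$$
Thus $\kappa=1$ for the unit cube, and $\kappa=d$ for the simplex $\{c\ge0:\sum_j c_j\le1\}$.

For $\mathbf P=(P_t)_{t=1}^T$, the fluid relaxation is
$$\mathsf{OPT}(\mathbf P)=\inf\Big\{\sum_t \mathbb E_{P_t}\big[p(c_t)+f_\theta(x_t(\theta))\big]:\ \sum_t\mathbb E_{P_t}\big[g_\theta(c_t,x_t(\theta))\big]\le T\beta\Big\},\tag{1}$$
where $c_t\in\mathcal C$ and $x_t(\theta)\in\mathcal K(\theta,c_t)$.

Set $\beta_{\min}=\min_i\beta_i$, $\mu=4/\beta_{\min}$, $H=\mu+3$ and $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le\mu\}$. The Lagrangian of one period is
$$\ell(c,\lambda,\theta)=p(c)+\min_{x\in\mathcal K(\theta,c)}\big\{f_\theta(x)+\langle\lambda,g_\theta(c,x)\rangle\big\},\qquad L_P(c,\lambda)=\mathbb E_{\theta\sim P}\,\ell(c,\lambda,\theta).\tag{2}$$
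It is convex and lower semicontinuous in $c$, being a partial minimum of a continuous convex function over a compact convex set. Since $x=0$ is always allowed, $-2\le\ell\le1+\mu$ for $\lambda\in\Lambda$. Its range therefore has length at most $H$, although its slope can be arbitrarily large.

**Lemma 1 (standard).** Let $D_{\mathbf P}(\lambda)=\sum_t\min_{c\in\mathcal C}L_{P_t}(c,\lambda)-T\langle\lambda,\beta\rangle$. Then $\mathsf{OPT}(\mathbf P)=\max_{\lambda\ge0}D_{\mathbf P}(\lambda)$, and any maximizer satisfies $\|\lambda^*\|_1\le\mu/2$. Every policy satisfies
$$\mathbb E[\mathsf{Cost}]+\tfrac\mu2\,\mathbb E[\mathsf{Viol}]\ge\mathsf{OPT}(\mathbf P).$$

All proofs are in the appendices. From here on, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Non-stationary Setting with a Predicted Recourse Matrix

Suppose that predictions $\hat{\mathbf P}=(\hat P_t)_{t=1}^T$ are given at the start. For two types, define a number $w$ and a vector $\Delta\in\mathbb R^d_+$ by
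$$w(\theta,\theta')=\|(f_\theta,g_\theta)-(f_{\theta'},g_{\theta'})\|_\infty,\qquad \Delta_j(\theta,\theta')=\max_{x\in\mathcal K}\big|(B_\theta x-B_{\theta'}x)_j\big|.$$
For each $t$, fix any coupling $(\theta_t,\theta_t')$ of $P_t$ and $\hat P_t$. The couplings are used only in the analysis, so our bounds hold for the best choice. Put
$$W_T=\sum_t\mathbb E\,w(\theta_t,\theta'_t),\qquad V_T=\sum_t\mathbb E\,\|\Delta(\theta_t,\theta'_t)\|_\infty .$$
If the matrix does not depend on the type, then $V_T=0$ and optimal couplings give the error $W_T$ of Hu et al. (2024).

We also use a measure that does not depend on the units of the components. For a nonempty compact convex set $\mathcal D\subseteq\mathcal C$, let
$$S_T(\mathcal D)=\min_{\varepsilon\in[0,1],\ \bar c\in\mathcal D}\Big\{\varepsilon T+\sum_t\Pr\big[\Delta(\theta_t,\theta_t')\not\le\varepsilon\bar c\big]\Big\}.$$
The minimum exists by lower semicontinuity. The vector $\varepsilon\bar c$ is a safety stock. It is charged $\varepsilon$ per period, and each period that it fails to cover is charged $1$. Markov's inequality gives $S_T(\{c^\circ\})\le\varepsilon T+\kappa V_T/\varepsilon$ for $\varepsilon\in(0,1]$, and $S_T\le T$ always holds. Hence
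$$S_T(\mathcal C)\le S_T(\{c^\circ\})\le2\sqrt{\kappa TV_T}.\tag{3}$$

We begin with the lower bound.

**Theorem 1.** Fix any $\mathcal C$ satisfying Assumption 1 and any integer $1\le k\le T/4$. For every policy, feasible or not, there is an instance with at most $k$ mispredicted periods such that
$$W_T=0,\qquad V_T\le \frac{k^2}{\kappa T},\qquad \mathsf{Regret}\ge \frac k8 .$$
If $\mathcal C$ is the simplex, the instance also has $S_T(\mathcal C)\le\min\{k,k^2/d\}$. The policy may know $k$.

An error allowance $V\ge1/(\kappa T)$ therefore forces regret $\Omega(\min\{T,\sqrt{\kappa TV}\})$. On the simplex, an allowance $S\ge1$ for $S_T(\mathcal C)$ forces regret $\Omega(\min\{T,S+\sqrt{dS}\})$. In particular, regret can be linear when $W_T=0$. The prediction bound of Hu et al. (2024) thus needs coupled types to share their second-stage feasible sets, a property that its proof uses.

The upper bound starts from the observation that safety stock restores continuity in the type.

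**Lemma 2.** For $c,\bar c\in\mathcal C$, $\varepsilon\in[0,1]$, $\lambda\in\Lambda$ and any two types,
$$\ell\big((1-\varepsilon)c+\varepsilon\bar c,\lambda,\theta\big)\le\ell(c,\lambda,\theta')+H\,e(\theta,\theta'),$$
where $e(\theta,\theta')=\varepsilon+w(\theta,\theta')+\mathbf 1\{\Delta(\theta,\theta')\not\le\varepsilon\bar c\}$.

The right $\varepsilon$ and $\bar c$ are unknown and must be learned. They may lie exactly where $\ell$ is steepest, so we need a learner whose guarantee does not involve slopes.

**Theorem 2.** Let $h_1,\dots,h_T$ be convex functions with values in $[0,1]$. Each is revealed after the learner's decision and may depend on it.

(a) If their domain is a compact convex set $K$ of dimension $n$, a deterministic learner chooses $z_t\in K$ such that
$$\sum_t h_t(z_t)-\sum_t h_t(z)\le24\sqrt{nT}\qquad\text{for all }z\in K.$$

(b) Let their domain be $\mathcal C$, and let $\mathcal D\subseteq\mathcal C$ be a compact convex set of dimension $n$. Suppose that a hint $\hat c_t\in\mathcal C$ arrives before each decision. A deterministic learner chooses $c_t\in\mathcal C$ such that, simultaneously for all $\varepsilon\in[0,1]$ and $\bar c\in\mathcal D$,
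$$\sum_t h_t(c_t)-\sum_t h_t\big((1-\varepsilon)\hat c_t+\varepsilon\bar c\big)\le98\sqrt{(1+n\varepsilon)T}.$$

Padding with zero losses shows that both bounds also hold for every initial segment of the horizon.

The idea of the proof is that a bounded convex loss can be steep only by falling toward the interior of its domain. Each steep gradient then adds to the linearized regret against the center of the domain, so steep gradients cannot be frequent. The regularizer can therefore be much weaker near the boundary than a barrier. It can even be bounded, which removes the factor $\log T$.

Our algorithm uses the predicted best decision as the hint. Its price vector is the full Hedge mixture rather than a sampled constraint. The Hedge guarantee then holds on every path, even though the decisions respond to the current prices.

**Algorithm 1: Safety Stock Learning.**

*Input:* the predictions $\hat{\mathbf P}$ and a set $\mathcal D$.

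*Initialize:* take a feasible solution of (1) for $\hat{\mathbf P}$ with cost at most $\mathsf{OPT}(\hat{\mathbf P})+1$. Let $\hat\beta_t$ be its expected consumption in period $t$.

*For* $t=1,\dots,T$:

1. Obtain $\lambda_t\in\Lambda$ from Hedge, run on the $m+1$ vertices of $\Lambda$.
2. Give the hint $\hat c_t\in\arg\min_{c\in\mathcal C} L_{\hat P_t}(c,\lambda_t)$ to the learner of Theorem 2(b), and play its output $c_t$.
3. Observe $\theta_t$, and play a minimizer $x_t$ in the definition of $\ell(c_t,\lambda_t,\theta_t)$.
4. Return the loss $h_t=(\ell(\cdot,\lambda_t,\theta_t)+2)/H$ to the learner and the gain $\lambda\mapsto\langle\lambda,g_t-\hat\beta_t\rangle$ to Hedge.

**Theorem 3.** Let $n=\dim\mathcal D$ and
$$E=W_T+S_T(\mathcal D)+\sqrt{n\,S_T(\mathcal D)}+\sqrt{T\log(m+1)}.$$
Under Assumption 1, Algorithm 1 has $\mathsf{Regret}=O(E/\beta_{\min})$ and $\mathbb E[\mathsf{Viol}]=O(E)$.

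For $\mathcal D=\{c^\circ\}$ we have $n=0$, and by (3) the recourse matrix contributes $O(\sqrt{\kappa TV_T})$ to $E$. For $\mathcal D=\mathcal C$, it contributes $O(S_T+\sqrt{dS_T})$. Theorem 1 shows that neither contribution can be reduced by more than a constant factor.

## 4. Extension to Ill-conditioned Recourse without Predictions

We now consider stationary types with corruptions. There is a filtration $(\mathcal F_t)$, and the *clean* type $\theta'_t\sim P$ is independent of $\mathcal F_{t-1}$. The distribution $P$ is unknown. An adversary replaces $\theta_t'$ by an arbitrary $\mathcal F_t$-measurable type $\theta_t$, which is the one observed and used. The benchmark is the best feasible policy on the same observed sequence whose first-stage decisions are $\mathcal F_{t-1}$-measurable.

We define $W_T$ and $S_T=S_T(\mathcal C)$ from the pairs $(\theta_t,\theta_t')$ as before. Their sum is at most three times the expected number of corruptions. It is much smaller when corruptions are frequent but slight.

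Small matrix entries do harm gradient descent. Take $\mathcal C=\mathcal K=[0,1]$, $p(c)=c/2$, and a single type with $f(x)=-x$ and the constraint $bx\le c$. Suppose that the step sizes are $1/\sqrt t$ and $b\le1/(2\sqrt T)$. Whenever the iterate drops below the optimum $b$, the next step sends it all the way to $1$.

The results of this section show that the real obstacle is dimension. Call $\mathcal C$ *down-closed* if $0\le c'\le c\in\mathcal C$ implies $c'\in\mathcal C$.

**Theorem 4.** Let $\mathcal C$ be down-closed and let $T\ge d$. For every policy, there is an uncorrupted i.i.d. instance with $\mathsf{Regret}\ge\sqrt{dT}/20$.

The instances of Theorem 1 are corruptions of a constant type, so a term of order $S_T$ is also necessary here.

**Algorithm 2: Safety Stock Learning with Stopping.** Run Algorithm 1 with $\mathcal D=\mathcal C$ and the following changes.

1. Use the targets $\hat\beta_t=\beta$.
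2. Use the hints $\hat c_t=0$. If a guess $\hat P$ of $P$ is available, use $\hat c_t\in\arg\min_{c\in\mathcal C}L_{\hat P}(c,\lambda_t)$ instead.
3. As soon as some budget has less than one unit left, play $(0,0)$ until the end.

**Theorem 5.** Under Assumption 1, Algorithm 2 is feasible. With any guess or with none,
$$\mathsf{Regret}=O\Big(\frac{\sqrt{dT}+\sqrt{T\log(m+1)}+W_T+S_T}{\beta_{\min}}\Big).$$
If $\hat P=P$, the term $\sqrt{dT}$ can be replaced by $\sqrt{dS_T}$.

For constant budgets, $T\ge d$ and $\log m=O(d)$, the uncorrupted minimax regret is therefore $\Theta(\sqrt{dT})$ on every down-closed set. A correct guess removes the dependence on $d$, and a wrong guess does not weaken the bound. The bound of Hu et al. (2024) remains preferable on instances where $G+F$ is much smaller than $\sqrt d$.

## 5. Summary

The recourse matrix affects regret in two different ways. Its prediction error is amplified from $V_T$ to $\sqrt{\kappa TV_T}$, and a learned safety stock achieves this rate. Its conditioning does not affect the minimax rate, because bounded convex losses can be learned with regret $O(\sqrt{dT})$ however steep they are.

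Our lower bounds do not address the term $\sqrt{T\log(m+1)}$ or the dependence on $\beta_{\min}$. As in the earlier work, the algorithm for non-stationary predictions controls constraint violation without eliminating it.

## Appendix A. Regret Bounds for Learning with Bounded Convex Losses

### A.1. Standard tools

**Hedge.** Take a prior $\pi$, a rate $\eta$ and losses in $[0,1]$. The cumulative loss of the Hedge mixture exceeds that of expert $j$ by at most $\eta^{-1}\ln(1/\pi_j)+\eta T/8$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2 and its proof).

The gains of our price vectors lie in $[-\mu,\mu]$. With the uniform prior and the optimal rate, we get, on every path and for all $\tau\le T$ and $\lambda\in\Lambda$,
$$\sum_{t\le\tau}\langle\lambda-\lambda_t,\,g_t-\hat\beta_t\rangle\le R_\Lambda:=\mu\sqrt{2T\ln(m+1)}.\tag{4}$$

**Barriers.** Every convex body $K\subset\mathbb R^n$ has a $\nu$-self-concordant barrier with $\nu=n$ (Lee and Yue 2021). Let $\Phi$ be any $\nu$-self-concordant barrier for $K$. Write $\|v\|_u^2=v^\top\nabla^2\Phi(u)v$, and let $\mathcal B_\Phi$ denote the Bregman divergence. For $u\in\operatorname{int}K$:

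- **(B1)** If $\|v\|_u\le1$, then $u+v\in K$.
- **(B2)** For $y\in\operatorname{int}K$, we have $\mathcal B_\Phi(y,u)\ge\omega(\|y-u\|_u)$, where $\omega(r)=r-\ln(1+r)$.
- **(B3)** For $y\in K$ and $0\le\alpha<1$, we have $\Phi(u+\alpha(y-u))\le\Phi(u)-\nu\ln(1-\alpha)$.

See Nesterov (2004, Theorems 4.1.5 and 4.1.7) and Nesterov and Nemirovskii (1994, Proposition 2.3.2). We also use the elementary bound
$$\sup_{r\ge0}\{\xi r-M\omega(r)\}=-\xi-M\ln(1-\xi/M)\le\xi^2/M\qquad\text{for }0\le\xi\le M/2.\tag{5}$$

### A.2. A bounded sum of barriers

Let $o$ minimize $\Phi$, and normalize $\Phi(o)=0$. Fix $\gamma>0$, and put $\bar\gamma=\gamma/(1+\gamma)$ and $\delta_k=2^k\gamma$. Let $N$ be the least $k\ge0$ with $\delta_k\ge1$. For $k=0,\dots,N$, define
$$K_k=o+(1+\delta_k)(K-o),\qquad \Phi_k(u)=\Phi\Big(o+\frac{u-o}{1+\delta_k}\Big).$$
Then $\Phi_k$ is a $\nu$-self-concordant barrier for $K_k$, whose interior contains $K$. Given vectors $q_1,q_2,\dots$, we follow the regularized leader:
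$$\Psi=16\sum_{k=0}^N2^k\Phi_k,\qquad u_t=\arg\min_{u\in K}\Big\{\Psi(u)+\sum_{s<t}\langle q_s,u\rangle\Big\}.\tag{6}$$

**Lemma 3.** Suppose that $a_t:=\max_{y\in K_0}\langle q_t,y-u_t\rangle\le1$ for every $t$. Then for all $u\in K$,
$$\sum_t\langle q_t,u_t-u\rangle\le\frac{71\nu}{\gamma}+\bar\gamma\sum_ta_t .$$

**Proof.** Translate so that $o=0$.

*Step 1: the range of $\Psi$.* By (B3), $0\le\Phi_k\le\nu\ln(1+1/\delta_k)$ on $K$. We have $\delta\ln(1+1/\delta)\le\min\{1,\sqrt\delta\}$, and $\delta_k<1$ for $k<N$. Hence, on $K$,
$$0\le\Psi\le\frac{16\nu}\gamma\sum_{k=0}^N\delta_k\ln(1+1/\delta_k)\le\frac{16\nu}{\gamma}\Big(1+\frac1{1-2^{-1/2}}\Big)\le\frac{71\nu}\gamma .$$

*Step 2: the regret decomposition.* Let $\Psi_t$ be the objective in (6), and set
$$s_t=\langle q_t,u_t-u_{t+1}\rangle-\mathcal B_\Psi(u_{t+1},u_t).$$
First-order optimality gives $\Psi_t(u_{t+1})\ge\Psi_t(u_t)+\mathcal B_\Psi(u_{t+1},u_t)$. Therefore $\Psi_{t+1}(u_{t+1})\ge\Psi_t(u_t)+\langle q_t,u_t\rangle-s_t$. Summing, and using $\Psi_1(u_1)=0$ and $\Psi_{T+1}(u_{T+1})\le\Psi_{T+1}(u)$, we obtain
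$$\sum_t\langle q_t,u_t-u\rangle\le\Psi(u)+\sum_ts_t.\tag{7}$$

*Step 3: one barrier for each gradient.* Let $b_t=\gamma\max_{y\in K}\langle q_t,y\rangle$. Since $0$ and $u_t$ lie in $K$,
$$0\le b_t\le a_t\le1,\qquad b_t=\bar\gamma\big(a_t+\langle q_t,u_t\rangle\big).\tag{8}$$
Let $k$ be the largest index in $\{0,\dots,N\}$ with $2^kb_t\le1$. By (B1), the dual local norm of $q_t$ for $\Phi_k$ at $u_t$ is at most
$$\max_{y\in K_k}\langle q_t,y-u_t\rangle\le a_t+2^kb_t=:\xi\le2 .$$
All the $\Phi_j$ are convex, so $\mathcal B_\Psi\ge16\cdot2^k\,\mathcal B_{\Phi_k}$. By (B2) and (5),
$$s_t\le\frac{\xi^2}{16\cdot2^k}\le\frac{2^{-k}a_t+b_t}{8}.$$
If $k<N$, then $2^{k+1}b_t>1$, so $2^{-k}a_t\le2b_t$. If $k=N$, then $2^{-k}\le\min\{1,\gamma\}\le2\bar\gamma$. In both cases, $s_t\le(2\bar\gamma a_t+3b_t)/8$.

*Step 4: comparison with the center.* Let $Z=\sum_t(2\bar\gamma a_t+3b_t)/8\ge0$. Taking $u=0$ in (7) gives $\sum_t\langle q_t,u_t\rangle\le Z$. By (8),
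$$Z=\frac{5\bar\gamma}8\sum_ta_t+\frac{3\bar\gamma}8\sum_t\langle q_t,u_t\rangle\le\frac{5\bar\gamma}{8}\sum_ta_t+\frac38Z .$$
Thus $\sum_t s_t\le Z\le\bar\gamma\sum_ta_t$. Substituting this and Step 1 into (7) proves the lemma. ∎

### A.3. Proof of Theorem 2

**Part (a).** The case $n=0$ is trivial. Otherwise, work in the affine hull of $K$, with $o=0$ and $\nu=n$.

Run (6) and play $z_t=u_t/(1+\gamma)$. This point is interior, so $h_t$ has a subgradient $\zeta_t$ there. Feed $q_t=\zeta_t/(1+\gamma)$ to (6). Convexity and boundedness give
$$a_t=\max_{y\in K}\langle \zeta_t,y-z_t\rangle\le1 .$$
For any $z\in K$, Lemma 3 now yields
$$\sum_t h_t(z_t)-\sum_t h_t\big(z/(1+\gamma)\big)\le 71\nu/\gamma+\bar\gamma T.$$
Convexity also gives $h_t(z/(1+\gamma))\le h_t(z)+\bar\gamma$. The regret is therefore at most $71\nu/\gamma+2\gamma T$. Choosing $\gamma=6\sqrt{\nu/T}$ bounds it by $24\sqrt{\nu T}$.

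**Part (b).** Consider the pyramid
$$K=\{(\varepsilon,\varepsilon\bar c):\varepsilon\in[0,1],\ \bar c\in\mathcal D\}.$$
It is a convex body in its linear span, which has dimension $\nu=n+1$. Its apex is the origin, and $o$ again denotes the minimizer of its barrier. We call $\varepsilon$ the *height* of a point.

The functions $\tilde h_t(\varepsilon,s)=h_t((1-\varepsilon)\hat c_t+s)$ are convex on $K$, with values in $[0,1]$. It suffices to bound the regret for these functions against a point $z\in K$ in terms of its height.

*Step 1: one scale.* For any $r>0$, we construct a learner with regret at most $48\sqrt{\nu rT}$ against all points of height at most $r/2$. Put
$$\gamma=4\sqrt{\nu/(rT)},\qquad \sigma=r(1+\gamma).$$

Suppose first that $\sigma>1/2$. Then $r>1/4$ or $r\gamma>1/4$, and the latter means $T<16\sqrt{\nu rT}$. The learner of part (a) has regret at most $\min\{T,24\sqrt{\nu T}\}$, which suffices in both cases.

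Now suppose that $\sigma\le1/2$. Run (6) on $K$ and play $z_t=r(u_t+\gamma o)$, an interior point of $\sigma K\subseteq K$. Take $\zeta_t\in\partial\tilde h_t(z_t)$ and feed $q_t=r\zeta_t$ to (6).

For each $y\in K$, the point $z_t+(1-\sigma)y$ lies in $K$. Hence $\langle \zeta_t,y\rangle\le1/(1-\sigma)\le2$, and so
$$a_t=\max_{y\in K}\langle \zeta_t,\sigma y-z_t\rangle\le\min\{1,\ 2\sigma-\langle \zeta_t,z_t\rangle\}.$$
If $z$ has height at most $r/2$, then $u=(1+\bar\gamma)z/r$ lies in $K$. Lemma 3 with this comparator gives
$$\sum_t\big\langle \zeta_t,\ z_t-r\gamma o-(1+\bar\gamma)z\big\rangle\le\frac{71\nu}\gamma+2\bar\gamma\sigma T-\bar\gamma\sum_t\langle \zeta_t,z_t\rangle .$$
We rearrange, using $\bar\gamma\sigma=r\gamma$ and $\langle \zeta_t,o\rangle\le2$:
$$(1+\bar\gamma)\sum_t\langle \zeta_t,z_t-z\rangle\le\frac{71\nu}{\gamma}+4r\gamma T\le34\sqrt{\nu rT}.$$
Convexity turns this into the required regret bound.

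*Step 2: all scales.* Run these learners for $r_j=2^j/\nu$, where $j=1,\dots,\lceil\log_2(2\nu)\rceil$. Play the Hedge-weighted average of their points, with prior proportional to $2^{-j}$ and rate $T^{-1/2}$. By Jensen's inequality, the regret against learner $j$ is at most $(j\ln2+\frac18)\sqrt T\le\sqrt{2^jT}$.

For a point of height $\varepsilon$, take the least $j\ge1$ with $r_j\ge2\varepsilon$. Then $2^j\le\max\{2,4\nu\varepsilon\}\le4(1+n\varepsilon)$. The total regret is at most $49\sqrt{2^jT}\le98\sqrt{(1+n\varepsilon)T}$. ∎

**Remark (implementation).** The barrier with parameter $n$ need not be easy to evaluate, but the proof works for any barrier. For a polytope, the logarithmic barrier gives the same bounds with the number of facets in place of $n$. That number is $O(d)$ for boxes and simplices. For a Euclidean ball, the barrier $-\ln(1-\|z\|_2^2)$ gives regret $24\sqrt T$ in part (a) in every dimension.

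## Appendix B. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Problem (1) is convex with finitely many coupling constraints, and the null action satisfies them strictly. Slater's theorem gives strong duality and a dual maximizer $\lambda^*$.

The null action also gives $-2T\le\mathsf{OPT}(\mathbf P)=D_{\mathbf P}(\lambda^*)\le-T\langle\lambda^*,\beta\rangle$. Thus $\|\lambda^*\|_1\le2/\beta_{\min}=\mu/2$.

For any policy,
$$\mathsf{Cost}+\tfrac\mu2\mathsf{Viol}\ge\mathsf{Cost}+\Big\langle\lambda^*,\sum_tg_t-T\beta\Big\rangle\ge\sum_t\ell(c_t,\lambda^*,\theta_t)-T\langle\lambda^*,\beta\rangle.$$
Since $c_t$ is independent of $\theta_t$, the right side has expectation at least $D_{\mathbf P}(\lambda^*)$. ∎

**Proof of Theorem 1.** By the minimax theorem, there is a probability vector $y$ with $\max_{c\in\mathcal C}\langle y,c\rangle=1/\kappa$. Set
$$p(c)=\kappa\langle y,c\rangle,\qquad \alpha=\frac k{2T}\le\frac18,\qquad b=\frac{2\alpha}{\kappa}.$$
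Take $\mathcal K=[0,1]$, and let every type have $f(x)=-x$ and $g=0$. Type $0$ has $B=0$. Type $j\in\{1,\dots,d\}$ has the one-column matrix $B=be_j$. The prediction is type $0$ in every period.

Each true $P_t$ is a point mass, and we choose the sequence at random. While fewer than $k$ nonzero types have occurred, the next type is $j\ge1$ with probability $\alpha y_j$, and is $0$ otherwise. After that, all types are $0$. Every such sequence has $W_T=0$ and $V_T\le kb=k^2/(\kappa T)$.

The expected number of nonzero types is at most $\alpha T=k/2$. By Markov's inequality, the limit $k$ is reached with probability at most $1/2$.

Call $1+p(c_t)-x_t\ge0$ the *excess* of period $t$. If the limit has not been reached, the conditional expected excess of any policy is at least
$$\sum_jy_j\Big[\kappa c_{t,j}+\alpha\big(1-\min\{1,c_{t,j}/b\}\big)\Big]\ge\alpha,$$
because $\kappa c_{t,j}=2\alpha c_{t,j}/b$. Its total expected excess is thus at least $\alpha T/2=k/4$.

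The benchmark knows the sequence. It can obtain $x_t=1$ by playing $0$ against type $0$ and $2\alpha c^\circ$ against the other types. Its expected excess is at most $2\alpha\cdot\alpha T\le k/8$. Some sequence therefore has regret at least $k/8$.

Finally, taking $\varepsilon=0$ shows $S_T(\mathcal C)\le k$. On the simplex, let $J$ be the set of nonzero types that occur. The stock $b\sum_{j\in J}e_j$ covers every period. It equals $\varepsilon\bar c$ for some $\bar c\in\mathcal C$, with $\varepsilon=b|J|\le bd\le1$. Hence $S_T(\mathcal C)\le Tbk=k^2/d$. ∎

**Proof of Lemma 2.** If $\Delta(\theta,\theta')\not\le\varepsilon\bar c$, the claim follows because the range of $\ell$ has length at most $H$.

Otherwise, let $x$ attain the minimum in $\ell(c,\lambda,\theta')$, and put $c^\varepsilon=(1-\varepsilon)c+\varepsilon\bar c$. Then $(1-\varepsilon)x\in\mathcal K$ and
$$B_\theta(1-\varepsilon)x\le(1-\varepsilon)\big(B_{\theta'}x+\Delta(\theta,\theta')\big)\le c^\varepsilon .$$
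So $(1-\varepsilon)x\in\mathcal K(\theta,c^\varepsilon)$.

Write $\varphi_\theta=p+f_\theta+\langle\lambda,g_\theta\rangle$. By the definition of $w$ and joint convexity,
$$\ell(c^\varepsilon,\lambda,\theta)\le\varphi_{\theta'}\big(c^\varepsilon,(1-\varepsilon)x\big)+(1+\mu)w\le(1-\varepsilon)\ell(c,\lambda,\theta')+\varepsilon\varphi_{\theta'}(\bar c,0)+(1+\mu)w .$$
The claim follows from $\varphi_{\theta'}(\bar c,0)\le1+\mu$ and $\ell\ge-2$. ∎

**Proof of Theorem 3.** Let $(\varepsilon,\bar c)$ attain $S:=S_T(\mathcal D)$. Then $\varepsilon T\le S$, and the numbers $\bar e_t=\mathbb E\,e(\theta_t,\theta_t')$ sum to $W_T+S$. The function $e$ is symmetric. Writing $c^\varepsilon=(1-\varepsilon)c+\varepsilon\bar c$, Lemma 2 therefore gives, for all $c\in\mathcal C$ and $\lambda\in\Lambda$,
$$L_{P_t}(c^\varepsilon,\lambda)\le L_{\hat P_t}(c,\lambda)+H\bar e_t,\qquad L_{\hat P_t}(c^\varepsilon,\lambda)\le L_{P_t}(c,\lambda)+H\bar e_t.\tag{9}$$

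*Step 1: the two relaxations.* The second inequality in (9) implies $D_{\hat{\mathbf P}}\le D_{\mathbf P}+H(W_T+S)$ on $\Lambda$. By Lemma 1,
$$\mathsf{OPT}(\hat{\mathbf P})\le\mathsf{OPT}(\mathbf P)+H(W_T+S).\tag{10}$$

*Step 2: the first stage.* Let $\hat v_t$ be the expected cost in period $t$ of the solution chosen at initialization. Its decisions are candidates in the minimizations defining $\hat c_t$ and $\ell$, so
$$L_{\hat P_t}(\hat c_t,\lambda_t)\le\hat v_t+\langle\lambda_t,\hat\beta_t\rangle .$$
Theorem 2(b) gives, on every path,
$$\sum_t\ell(c_t,\lambda_t,\theta_t)\le\sum_t\ell(\hat c_t^{\,\varepsilon},\lambda_t,\theta_t)+98H\sqrt{T+nS}.$$
The left side equals $\mathsf{Cost}+\sum_t\langle\lambda_t,g_t\rangle$. The pair $(\hat c_t,\lambda_t)$ is independent of $\theta_t$. Taking expectations and applying the first inequality in (9), we get
$$\mathbb E\Big[\mathsf{Cost}+\sum_t\langle\lambda_t,g_t-\hat\beta_t\rangle\Big]\le\mathsf{OPT}(\hat{\mathbf P})+1+H(W_T+S)+98H\sqrt{T+nS}.\tag{11}$$

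*Step 3: the prices.* Since $\sum_t\hat\beta_t\le T\beta$, inequality (4) implies
$$\sum_t\langle\lambda_t,g_t-\hat\beta_t\rangle\ge\mu\,\mathsf{Viol}-R_\Lambda .$$
Combining this with (10) and (11) yields
$$\mathbb E[\mathsf{Cost}]+\mu\,\mathbb E[\mathsf{Viol}]\le\mathsf{OPT}(\mathbf P)+\mathcal E,$$
where
$$\mathcal E=1+2H(W_T+S)+98H\sqrt{T+nS}+R_\Lambda=O(\mu E).$$
By Lemma 1, the benchmark costs at least $\mathsf{OPT}(\mathbf P)$, so the regret is at most $\mathcal E$. Applying Lemma 1 to Algorithm 1 itself and subtracting gives $\frac\mu2\mathbb E[\mathsf{Viol}]\le\mathcal E$. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 4.** We apply Assouad's method to $d$ newsvendor problems. Let $c^\dagger$ maximize $\sum_j\ln c_j$ over $\mathcal C$, and use the coordinates $u_j=c_j/c^\dagger_j$. First-order optimality gives $\sum_ju_j\le d$ on $\mathcal C$. Because $\mathcal C$ is down-closed, every $u\in[0,1]^d$ is available.

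Set $p(c)=\frac1{2d}\sum_ju_j$, $\mathcal K=[0,1]$ and $g=0$. Types $(j,+)$ and $(j,-)$ both have $B=c^\dagger_je_j$. The first has $f(x)=-x$, and the second has $f=0$. For $\sigma\in\{\pm1\}^d$ and $\delta=\sqrt{d/(6T)}<1/2$, let $P^\sigma$ give type $(j,\pm)$ probability $(1\pm\sigma_j\delta)/(2d)$.

Write $\bar u_j=\min\{1,u_j\}$. The expected cost of a period is at least $-\frac\delta{2d}\sum_j\sigma_j\bar u_j$. The benchmark attains equality with $u_j=\mathbf 1\{\sigma_j=1\}$. Thus
$$\mathsf{Regret}\ge\frac{\delta}{2d}\sum_{t,j}\mathbb E\,\big|\bar u_{t,j}-\mathbf 1\{\sigma_j=1\}\big| .$$

Flipping $\sigma_j$ changes the law of $T$ samples by a Kullback–Leibler divergence of
$$\frac{T\delta}d\ln\frac{1+\delta}{1-\delta}\le\frac{3T\delta^2}{d}=\frac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over a uniform $\sigma$, each expectation in the regret bound is therefore at least $1/4$. Some $\sigma$ gives regret at least $\delta T/8\ge\sqrt{dT}/20$. ∎

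**Proof of Theorem 5.** Each period consumes at most one unit of each budget, so the stopping rule ensures feasibility.

Let $v\in[-2,0]$ be the value of (1) for a single period with distribution $P$, and let $\lambda^*\in\Lambda$ be its dual maximizer. Let $(\varepsilon,\bar c)$ attain $S_T$. Write $c^\varepsilon=(1-\varepsilon)c+\varepsilon\bar c$ and $e_t=e(\theta_t,\theta'_t)\ge0$, so that $\sum_t\mathbb E\,e_t=W_T+S_T$.

*Step 1: the benchmark.* For any feasible policy, Lemma 2 with the two types interchanged gives
$$\mathsf{Cost}\ge\sum_t\big[\ell(c_t,\lambda^*,\theta_t)-\langle\lambda^*,\beta\rangle\big]\ge\sum_t\big[\ell(c_t^\varepsilon,\lambda^*,\theta'_t)-\langle\lambda^*,\beta\rangle-He_t\big].$$
Since $\theta_t'$ is independent of $c_t$, its expected cost is at least $Tv-H(W_T+S_T)$.

*Step 2: the first stage.* Take a feasible one-period solution with cost at most $v+1/T$, and let $c^*$ be its first-stage decision. Then
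$$L_P(c^*,\lambda)\le v+1/T+\langle\lambda,\beta\rangle\qquad\text{for all }\lambda\ge0.\tag{12}$$
Let $\tau$ be the number of periods that Algorithm 2 plays before stopping. Apply Theorem 2(b) with weight $1$ on the fixed point $(c^*)^\varepsilon$, and then apply Lemma 2. With $R=98\sqrt{(1+d)T}$, this gives
$$\sum_{t\le\tau}\ell(c_t,\lambda_t,\theta_t)\le\sum_{t\le\tau}\ell(c^*,\lambda_t,\theta'_t)+H\sum_{t\le T}e_t+HR .\tag{13}$$
Both $\lambda_t$ and the event $\{t\le\tau\}$ are $\mathcal F_{t-1}$-measurable. Taking expectations and using (12),
$$\mathbb E\Big[\mathsf{Cost}+\sum_{t\le\tau}\langle\lambda_t,g_t-\beta\rangle\Big]\le v\,\mathbb E[\tau]+1+H(W_T+S_T+R).\tag{14}$$

*Step 3: the prices.* If $\tau<T$, some constraint $i$ has $\sum_{t\le\tau}g_{t,i}>T\beta_i-1$. In that case, we apply (4) to the vertex that puts price $\mu$ on constraint $i$. If $\tau=T$, we apply it to $\lambda=0$. Since $\mu\beta_{\min}=4$, both cases give
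$$\sum_{t\le\tau}\langle\lambda_t,g_t-\beta\rangle\ge4(T-\tau)-\mu-R_\Lambda\ge-v(T-\tau)-\mu-R_\Lambda .$$
Substituting into (14) and subtracting the bound of Step 1,
$$\mathsf{Regret}\le2H(W_T+S_T)+HR+R_\Lambda+\mu+1 .$$
This proves the first claim.

*Step 4: a correct guess.* If $\hat P=P$, use the comparator $\hat c_t^{\,\varepsilon}$ in Step 2. Then (13) holds with $\hat c_t$ in place of $c^*$ and with $R=98\sqrt{T+dS_T}$, because $\varepsilon T\le S_T$. The hint $\hat c_t$ is $\mathcal F_{t-1}$-measurable and satisfies $L_P(\hat c_t,\lambda_t)\le L_P(c^*,\lambda_t)$. So (14) holds with the new $R$, and Step 3 gives the second claim. ∎
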